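\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\Pr}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{A Nearly Tight Separation Between Quantum and Quantum-Inspired
Classical Algorithms for Planar Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms sample from the solution of a sparse and well-conditioned
$n\times n$ linear system in $\poly(\ln n)$ time. Gr\o nlund and Larsen proved
that quantum-inspired classical algorithms need $n^{\Omega(1)}$ queries for this
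task. Their hard matrices live on highly tangled graphs, such as two trees
welded along a random cycle. We ask how much of the advantage is left when the
graph of the matrix is planar.

We show that the classical query complexity is then $\exp((\ln n)^{1/2+o(1)})$.
The lower bound is $2^{\Omega(\sqrt{\ln n})}$ and holds at constant precision on
graphs of maximum degree three and treewidth two. An exponential quantum speedup
thus needs no weld. The upper bound is a new classical algorithm that works for
every right-hand side and every graph excluding a fixed minor, without knowing
the graph.
\end{abstract}

\section{Introduction}
The algorithm of Harrow, Hassidim and Lloyd~\cite{HHL} made linear systems a
leading candidate for exponential quantum speedups. Tang~\cite{Tang} later
showed that such speedups can disappear once classical algorithms are given
comparable sampling access to the input. Algorithms with this access are called
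\emph{quantum-inspired classical} (QIC). For sparse linear systems, Gr\o nlund
and Larsen~\cite{GL} proved that the speedup survives.

Their first hard matrix is $\lambda I-A$, where $A$ is the adjacency matrix of
the welded trees of Childs et al.~\cite{welded}. That graph has a planar
predecessor, in which two binary trees are glued as mirror images~\cite{CFG}. A
quantum walk crosses the planar version quickly, but so does a simple classical
algorithm. The random weld was introduced to defeat that algorithm, and it
destroys planarity. The second hard matrix in~\cite{GL} encodes a circuit of
Hadamard gates and is also far from planar.

Planarity is among the most useful structures in classical linear algebra, as it
yields small separators and hence fast elimination~\cite{LRT}. It also limits
interference, since everything that passes between two regions must pass through
a separator. It is thus natural to ask whether planar systems admit any large
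quantum speedup.

\paragraph{Our Contribution.}
We show that they do, and we determine its size. Planar systems that a quantum
algorithm solves in $\poly(\ln n)$ time may require $2^{\Omega(\sqrt{\ln n})}$
classical queries, and they never require many more.

\subsection{Quantum-Inspired Classical Algorithms for Planar Systems}
We now fix the model, state our results and compare them to earlier work.
Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm
for matrices.

\begin{definition}[Sampling and Query Access]
For a vector $v$, the access $SQ(v)$ lets us read an entry, read $\|v\|$, or draw
an index $i$ with probability $v_i^2/\|v\|^2$. For a symmetric matrix $M$, the
access $SQ(M)$ consists of $SQ$ access to each row and to the vector of row
norms.
\end{definition}

\begin{problem}[Linear Systems~\cite{GL}]\label{prob}
The input is $SQ(M)$ and $SQ(y)$, where $M\in\R^{n\times n}$ is symmetric and
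invertible, and a precision $\eps>0$. Let $x=M^{-1}y$. The task is to output an
index $i$ with probability $\tilde x_i^2/\|\tilde x\|^2$, for some $\tilde x$
with $\|\tilde x-x\|\le\eps\|x\|$.
\end{problem}

The algorithm is told upper bounds $\kappa$ on the condition number of $M$ and
$s$ on the number of non-zeros per row. The \emph{graph of $M$} has an edge $ij$
whenever $i\ne j$ and $M_{ij}\neq0$. As in~\cite{GL}, the algorithm learns this
graph only through its queries.

\paragraph{Quantum Benchmark.}
The algorithm of Costa et al.~\cite{Costa} uses $O(s\kappa\ln(1/\eps))$ queries,
whatever the graph. See~\cite{BHK} for a recent improvement.

\paragraph{QIC Benchmark.}
For general graphs, $\Omega(n^{1-1/k})$ queries are needed for every constant
$k$, already with $s=3$, $\kappa=O(\ln n)$ and constant $\eps$~\cite{GL}.
Montanaro and Shao~\cite{MS} give related bounds for other matrix functions. On
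the algorithmic side, low-rank methods pay for $\|M\|_F\|M^{-1}\|$, which is at
least $\sqrt n$ for an invertible matrix. Polynomial approximation~\cite{GLG}
explores balls of radius $O(\kappa\ln(\kappa/\eps))$. This is efficient on
lattices and other graphs of polynomial growth~\cite{SF}, but in a planar graph
of degree three, a ball of radius $O(\ln n)$ may contain every vertex. We know
of no earlier $n^{o(1)}$ upper bound for planar systems with
$\kappa=\poly(\ln n)$, and of no earlier exponential separation for them.

\paragraph{Our Results.}
Our first result is the lower bound.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$. For
every QIC algorithm with precision $\eps\le1/4$, there is a symmetric
$n\times n$ matrix $M$ such that the algorithm makes at least
$2^{c\sqrt{\ln n}}$ queries on $Mx=e_1$. The matrix is $4$-sparse, has
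$\kappa\le\ln^{35}n$, and its graph is planar, with maximum degree three and
treewidth two.
\end{theorem}

With $k=\sqrt{\ln n}$, this separates $\poly(k)$ quantum queries from
$2^{\Omega(k)}$ classical ones, on indices of $O(k^2)$ bits. We have not
optimized the exponent $35$. Our second result shows that the square root cannot
be avoided.

\begin{theorem}\label{thm:upper}
Fix a graph $F$ and let $L=\max\{s,\kappa,1/\eps,\ln n\}$. There is a QIC
algorithm that solves Problem~\ref{prob}, for every $y$ and every $M$ whose
graph has no $F$-minor, using
\[
\exp\left(O\left(\sqrt{\ln n}\cdot\ln^{3/2}L\right)\right)
\]
queries.
\end{theorem}

For $L=\poly(\ln n)$, the exponents in the two theorems differ by a factor
$O((\ln\ln n)^{3/2})$, a gap that we leave open. The complexity is thus
$\exp((\ln n)^{1/2+o(1)})$ for planar graphs, and for every other proper
minor-closed class containing the graphs of treewidth two. It also follows that
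an $n^{\Omega(1)}$ lower bound like that of~\cite{GL} requires graphs with
arbitrarily large clique minors.

\paragraph{Previous Hardness of Exploring Graphs.}
The closest lower bounds are those of Childs et al.~\cite{welded},
Hastings~\cite{Hastings}, and Gily\'en and Vazirani~\cite{GV}. From the first we
take the idea of comparing an exploration to one of a tree, up to the moment a
cycle is found. From the other two we take the idea of hanging misleading
subgraphs on a graph, so that they barely perturb its spectrum and their ends
are costly to find. The hard graphs in~\cite{welded,GV} rely on a random weld or
on expanders, which planarity forbids. Our graph instead has short cycles that
are easy to find, and our potential argument for the depth of the hanging
subgraphs is what gives the exponent $1/2$.

\paragraph{Previous Algorithmic Techniques.}
Our algorithm composes sampling access to matrices, in the spirit
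of~\cite{Tang}. Stahlke~\cite{Stahlke} identified the norm of the entrywise
absolute value of a matrix as the cost of simulating it by sampling paths. That
cost multiplies along a product, and our main task is to bring it back down
after each multiplication. For this we use weak coloring numbers~\cite{wcol},
the fact that a low-rank change of $M$ causes a low-rank change in polynomials
of $M$ (see e.g.~\cite{BKS}), and a variant of degree peeling~\cite{BE}. The
direct local simulation of peeling is not sublinear, as discussed
in~\cite{MRS}, so we lower the degrees gradually.

\section{Separation}\label{sec:sep}
We prove Theorem~\ref{thm:lower} by a reduction from a game of exploring a
random planar graph. Let $H$ be a large power of two, let $D=H^{10}$, and define
$p$ by $(1-p)^H=1/H$. Note that $\ln H/(2H)\le p\le \ln H/H$.

Every vertex has a \emph{height} in $\{0,\dots,H\}$. A \emph{diamond} of height
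$0$ is a single edge, called \emph{flat}. Its endpoints have height $0$ and are
its \emph{poles}. A diamond of height $h\ge1$ consists of $D$ disjoint diamonds
of height $h-1$ and two new poles of height $h$. Each smaller diamond has one
pole joined to the first new pole and the other joined to the second. A
\emph{decoy} of height $h\geq1$ consists of a vertex of height $h$, its
\emph{head}, joined to one pole of each of $D-1$ disjoint diamonds of height
$h-1$. An edge that is not flat is an \emph{up-edge} of its lower endpoint and a
\emph{down-edge} of its higher endpoint.

Start with a diamond of height $H$, the \emph{core}. One of its poles is the
\emph{entrance}. The \emph{targets} are the core vertices of height at least
$H/2$ on the other side of the flat edges. Whenever a vertex $v$ of height $h<H$
has fewer than $H^4$ up-edges, supply each missing one by joining $v$ to the
head of a new decoy of height $h+1$. These edges are called \emph{links}.
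Repeating forever gives an infinite graph $G_\infty$. In it, every vertex of
positive height has $D$ down-edges. Every vertex of height below $H$ has $H^4$
up-edges, at most one of which is not a link.

Each link is a bridge, and we say that the side containing its head is
\emph{behind} it. The \emph{generation} of a vertex is the number of links it
lies behind, and the generation $g(e)$ of a link $e$ is that of its head. There
are only $H^{O(H)}$ vertices of generation at most $H$. To see this, give a
vertex of height $h$ the mass $D^h$. A diamond or decoy of height $h$ has mass
at most $2(H+1)D^h$, so the mass grows by a factor at most $2(H+1)DH^4$ per
generation.

We now make the following random choices, all independently.
\begin{itemize}
\item \emph{Ports.} The up-edges of each vertex are numbered by a uniform
permutation. The down-edges of each vertex are identified with the leaves of a
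perfect binary tree, in the same way at the two poles of any diamond. They are
then numbered by applying a uniform automorphism of this tree, separately at
each vertex. A flat edge has a fixed number. We call these numbers \emph{ports}.
\item \emph{Traps.} At each vertex of height below $H$, a uniform set of $H^4-H$
of the links going up from it are \emph{traps}. Its other $H$ up-edges are
\emph{safe}. Each trap $e$ gets an integer \emph{lifetime} $\lambda_e\ge0$ with
$\Pr[\lambda_e\ge j]=(1-p)^j$.
\end{itemize}
For every trap $e$, delete the vertices behind $e$ of generation at least
$g(e)+\lambda_e$, and call the result $G'$. Our graph $G$ is the part of $G'$ of
generation at most $H$.

An \emph{explorer} starts with only the entrance discovered. A query names a
discovered vertex and a port. If the edge there was deleted, the answer says so.
Otherwise its other endpoint is discovered, and the answer gives the port at
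that end and says whether the vertex is new or which earlier vertex it is. The
explorer wins by discovering a target. We prove the next two lemmas in
Section~\ref{sec:hard}.

\begin{lemma}\label{lem:traps}
An explorer of $G'$ making $q$ queries discovers a vertex of generation $H$ with
probability at most $4q\cdot2^{-\sqrt{H\ln H}/8}+e^{-H}$.
\end{lemma}

\begin{lemma}\label{lem:cross}
Let $\ell\ge1$ be an integer. An explorer of $G'$ making
$q<2^{\lfloor H/(2\ell)\rfloor}$ queries wins with probability at most
$(2q+4)^3H^{-\ell}$.
\end{lemma}

The graphs $G$ and $G'$ give the same answers until generation $H$ is reached.
Taking $\ell=\lceil\sqrt{H/\ln H}\rceil$, so that
$H^{-\ell}\le e^{-\sqrt{H\ln H}}$, we obtain the following.

\begin{theorem}\label{thm:game}
An explorer of $G$ making at most $2^{\sqrt{H\ln H}/10}$ queries wins with
probability $o(1)$.
\end{theorem}

\subsection{Reduction from Exploration}
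To define the matrix, we replace each vertex of $G$ by a \emph{gadget}. Take
perfect binary trees with $D$ and $H^4$ leaves and join their roots. This gives
a tree with $\nu=O(H^{10})$ \emph{nodes}, whose leaves are the down-ports and
up-ports. A flat edge uses the first down-port. Subdivide every edge of the
tree, giving weight $1$ to the half nearer the first root and weight $-1$ to the
other half. Let $M_0$ be the weighted adjacency matrix of the disjoint union of
all gadgets.

For each edge of $G$, join its two ports by an edge of weight $1$ if it is flat
and $D^{-1/2}$ otherwise. These edges form a matching, so their adjacency matrix
$J$ has $\|J\|\le1$. All cycles of $G$ are even, and so are all distances
between ports in a gadget. The resulting graph is therefore bipartite. Let
$\Sigma$ be the diagonal $\pm1$ matrix of the bipartition. Let index $1$ be the
first root in the entrance gadget, with $\Sigma_{11}=1$. We set
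\[
M=M_0+\tau J+\eta\Sigma,\qquad \tau=\frac1{\nu^2H^3},\qquad
\eta=\frac{\tau}{\nu H^2}.
\]
As $\Sigma$ anticommutes with $M_0+\tau J$, we have
$M^2=(M_0+\tau J)^2+\eta^2I$. Hence $\|M^{-1}\|\le1/\eta=O(H^{35})$. The graph
of $M$ has maximum degree three, so $M$ is $4$-sparse and $\|M\|\le4$.

Every cycle in the graph of $M$ lies within the gadgets of a diamond. The binary
trees of down-ports at the two poles of a diamond are attached to the smaller
diamonds as mirror images, up to automorphisms of these trees. By induction on
the height, the gadgets of a diamond thus form a series-parallel graph between
the roots of these two trees, with some pendant trees attached. It follows that
the graph of $M$ has treewidth two and is planar.

Given $n$, let $N=\lfloor\sqrt n\rfloor$. Choose $H$ with $H\ln H=\Theta(\ln n)$
such that the gadgets always have at most $N$ indices in total. Pad $M$ to size
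$n\times n$ with a diagonal block. Its entries are $1$, except for $N$ entries
that share a value in $[1,3]$ chosen to make $\|M\|_F^2=n+4N$. Such a value
exists since every gadget row has squared norm at most $4$. Finally, permute all
indices other than $1$ uniformly at random. For large $n$, the condition number
is $O(H^{35})\le\ln^{35}n$.

\paragraph{Simulating $SQ(M)$.}
An explorer can run a QIC algorithm $\cA$ as follows. On discovering a vertex,
it gives random unused names to the indices of its gadget. It knows the height
of the vertex and the signs in $\Sigma$ from the path by which it arrived. Any
row in a discovered gadget is then determined by at most one query to $G$. Every
other index that $\cA$ mentions or outputs is treated as padding with diagonal
entry $1$. A sample from the vector of row norms is answered with a uniform
index, and the norm of that vector is the known number $\|M\|_F$.

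All but at most $2N$ indices really are padding with entry $1$, and the
undiscovered exceptions have uniformly random names. Moreover, the row norm
distribution is within total variation distance $O(N/n)$ of uniform. Each step
therefore deviates from a true run with probability $O(N/n)$.

\begin{observation}\label{obs:sim}
Suppose $\cA$ makes $q\le n^{1/4}$ queries on $Mx=e_1$ and outputs an index in
the gadget of a target with probability $\alpha$. Then some explorer of $G$ wins
with probability at least $\alpha-o(1)$ using $q$ queries.
\end{observation}

It remains to see that the solution is large on the targets. We prove this in
Section~\ref{sec:solution}.

\begin{lemma}\label{lem:solution}
For every outcome of the random choices, the restriction of $x=M^{-1}e_1$ to the
gadgets of the targets has norm at least $(1/2-o(1))\|x\|$.
\end{lemma}

If $\|\tilde x-x\|\le\|x\|/4$, then the same restriction of $\tilde x$ has norm
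at least $(1/4-o(1))\|x\|$, while $\|\tilde x\|\le5\|x\|/4$. A correct algorithm
thus has $\alpha\ge1/25-o(1)$. By Observation~\ref{obs:sim} and
Theorem~\ref{thm:game}, it makes more than
$2^{\sqrt{H\ln H}/10}=2^{\Omega(\sqrt{\ln n})}$ queries. This proves
Theorem~\ref{thm:lower}.

\paragraph{Motivating the Construction.}
The core alone is the easy planar graph of~\cite{CFG}: walk down, cross a flat
edge and walk up. The decoys give each vertex many apparent parents. The
solution vector is not misled, because a true parent receives equal
contributions from $D$ children while a head receives only one. An explorer,
however, sees the same degrees at both. It can confirm a true parent by closing
a cycle, but this means crossing a second diamond. It can skip about $\ell$
heights by trying all parents, so its cost doubles every $\ell$ heights.

The decoys must have decoys of their own, and this recursion has to end. If we
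merely stopped at generation $H$, an explorer could walk to the last generation
and use its distance from there to recognize links. The traps prevent this. A
long path is likely to enter a trap, and the explorer finds out only after
building another long path inside it. Both obstacles cost
$2^{\Omega(\sqrt{H\ln H})}$ queries, in a graph of size $2^{O(H\ln H)}$.

\section{An Algorithm for Minor-Free Systems}\label{sec:alg}
We now prove Theorem~\ref{thm:upper}. The notation is independent of
Section~\ref{sec:sep}, and constants may depend on $F$. We may assume that $n$
is large and that $\ln^3L\le c\ln n$ for a small constant $c$, as otherwise the
claimed bound allows us to read the whole input. Let
\[
r=\exp\left(\sqrt{\ln n\cdot\ln L}\right).
\]
Our goal is $r^{O(\ln L)}$ queries. By the choice of $c$, the quantities of the
form $L^{O(\ln L)}$ below are at most $\sqrt r$, and those of the form
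$r^{O(\ln L)}$ are at most $n$.

We write $|A|$ for the entrywise absolute value of $A$ and $\one_E$ for the
indicator matrix of a set of positions $E$. Inequalities between matrices are
entrywise. We measure errors in the norm $\|A\|_+=\|\,|A|\,\|$, which is
submultiplicative and at least $\|A\|$.

\paragraph{Presenting a Matrix.}
We will invert $M$ by repeated squaring, maintaining the following kind of
access to each intermediate matrix.

\begin{definition}[Pattern]
A pattern of shape $(a,b)$ is a set $E\subseteq[n]^2$ with a membership test and
two samplers. Given $i$, the row sampler returns each $j$ with $(i,j)\in E$ with
probability $1/a$, and otherwise fails. Given $j$, the column sampler returns
each $i$ with $(i,j)\in E$ with probability $1/b$, and otherwise fails.
\end{definition}

Such a set has at most $a$ positions per row and $b$ per column, so
$\|\one_E\|\le\sqrt{ab}$. By rejection, any subset with a membership test is a
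pattern of the same shape. Similarly, a disjoint union of $k$ patterns with
shapes at most $(a,b)$ is a pattern of shape $(ka,kb)$.

\begin{definition}[Presentation]
A presentation of $A$ with weight $W$ consists of query access to $A$ and a list
of patterns, such that each non-zero $A_{ij}$ lies in a pattern whose shape
satisfies $|A_{ij}|\le W/\sqrt{ab}$. Its size is the number of patterns. It is
\emph{good} if it has weight $r^2$ and size at most $L^3$.
\end{definition}

We always make the patterns disjoint, by keeping each non-zero position only in
the first pattern that qualifies. To present a sum of $k$ matrices of weight
$W$, we concatenate their lists and obtain weight $kW$.

Our constructions make random \emph{decisions}, such as estimating an entry or
labeling a row. Each decision uses its own random bits, and is made when first
needed and then stored. For the analysis we may therefore imagine that all
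decisions are made in advance, one construction after another. Given correct
earlier decisions and exact earlier samplers, each new decision will be wrong
with probability at most $n^{-10}$, and each new sampler will be within total
variation distance $n^{-10}$ of exact. There are at most $n^3$ decisions, and
each of them, as well as the final sampling, involves at most $n$ calls in
total. At the price of a failure probability $O(n^{-6})$, we thus treat all
decisions as correct and all samplers as exact.

\paragraph{Three Ingredients.}
The following lemmas are proved in Section~\ref{sec:aux}. Only the first uses
the excluded minor. A \emph{rectangle} is a non-empty set
$R=S_R\times T_R\subseteq[n]^2$. A \emph{$K$-envelope} is a matrix
\[
\Phi=\sum_R\frac{\one_R}{\sqrt{|S_R||T_R|}},
\]
where the sum is over an ordered list of rectangles such that, for every $R$,
the set $S_R\cup T_R$ meets $S_{R'}\cup T_{R'}$ for at most $K$ rectangles
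$R'\le R$. We will see that $\|\Phi\|\le K$.

\begin{lemma}\label{lem:envelope}
Let $M$ be symmetric with $\|M\|\le1$ and no $F$-minor in its graph, let
$\|y\|=1$, and let $t=L^{O(1)}$. For some $K=L^{O(1)}$ depending only on $F,t$
and $n$, there is a $K$-envelope $\Phi$ such that $|ye_1^T|\le K\Phi$, and
$|P(M)|\le K\Phi$ for every polynomial $P$ of degree at most $t$ with $|P|\le t$
on $[-1,1]$.
\end{lemma}

The algorithm never finds $\Phi$. Its existence is enough to make multiplication
possible.

\begin{lemma}\label{lem:product}
Let $|U|,|U'|\le K\Phi$ for a $K$-envelope $\Phi$ with $K=L^{O(1)}$. Let $A,A'$
have good presentations, with $\|A-U\|_+,\|A'-U'\|_+\le\xi\le1$. Then we can
present a matrix $C$ satisfying $\|C-UU'\|_+\le6K^2\xi+1/r$, with size at most
$L^6$ and weight $r^{O(1)}$. Each operation on $C$ uses $r^{O(1)}$ operations on
$A$ and $A'$.
\end{lemma}

The weight has now grown polynomially, which we cannot afford repeatedly. The
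last lemma restores it.

\begin{lemma}\label{lem:reset}
Let $C$ have a presentation of size $L^{O(1)}$ and weight $r^{O(1)}$, and let
$\|C\|_+\le K_1$ for a known $1\le K_1=L^{O(1)}$. Then we can give a good
presentation of a matrix $C'$ with $\|C'-C\|_+\le1/n$. Each operation on $C'$
uses $r^{O(1)}$ operations on $C$.
\end{lemma}

\paragraph{Presenting the Input.}
Normalize $y$ to a unit vector. Every row norm of $M$ lies between its extreme
singular values. Dividing $M$ by $2\kappa$ times the norm of its first row thus
puts all singular values in $[1/(2L^2),1/2]$. Next, replace all entries of
absolute value below $\theta=L^{-6}$ by zero. This changes $M$ by at most
$s\theta\le L^{-5}$ in norm, and changes the solution by a relative error
$O(L^{-3})=o(\eps)$. We keep the names $M$ and $x$. The singular values now lie
in $[1/(3L^2),1]$, so $\|x\|\ge1$.

The non-zeros of $M$ form a pattern of shape $(\theta^{-2},\theta^{-2})$.
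Indeed, sampling from an original row returns each of them with a known
probability of at least $\theta^2$, which we reduce to $\theta^2$ by rejection.
Hence $M$ has a good presentation, and so does $I$. Likewise, the positions
$(i,1)$ with $2^{-j-1}<y_i^2\le2^{-j}$ form a pattern of shape $(1,2^{j+1})$.
Dropping the entries with $|y_i|<1/n$ gives a good presentation of $ye_1^T$ up
to an error $n^{-1/2}\le1/r$.

\paragraph{Repeated Squaring.}
Let $k=\lceil5\log_2L\rceil$ and define
\[
N_0=I-M^2,\qquad X_0=M,\qquad N_{i+1}=N_i^2,\qquad X_{i+1}=X_i+N_iX_i.
\]
Then $X_k=(I-N_k)M^{-1}$ and $\|N_k\|\le e^{-L/9}=o(\eps)$. For $i\le k$, all
these matrices are polynomials in $M$ covered by Lemma~\ref{lem:envelope} with
$t=2^{k+1}$. We can thus reach $X_k\cdot ye_1^T$ in $O(\ln L)$ steps of the form
$U''\pm UU'$, where $|U|,|U'|,|U''|\le K\Phi$.

In each step we apply Lemma~\ref{lem:product}, add the presentation for $U''$,
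and apply Lemma~\ref{lem:reset} with $K_1=K^4+K^2+1$. An error bound $\xi$
becomes $7K^2\xi+2/r$, so all errors stay below $L^{O(\ln L)}/r=o(\eps)$. The
cost of an operation grows by a factor $r^{O(1)}$ per step. We end with a good
presentation of a matrix whose first column $z$ satisfies
$\|z-x\|=o(\eps)\|x\|$, at $r^{O(\ln L)}$ queries per operation.

\paragraph{Drawing the Sample.}
Pick one of the patterns uniformly, say of shape $(a,b)$, and run its column
sampler on column $1$. If it returns $i$, accept with probability $bz_i^2/r^4$,
which is at most $1/a\le1$. Each $i$ is accepted with probability proportional
to $z_i^2$, and $O(L^3r^4\ln n)$ attempts suffice except with probability
$n^{-6}$.

Let $\pi$ be the distribution of the output over all the randomness. The
function $\pi\mapsto\sum_i(\sqrt{\pi_i}-|x_i|/\|x\|)^2$ is convex and at most
$2$. It is $o(\eps^2)$ at the distribution $z_i^2/\|z\|^2$ for each $z$ as
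above, and the failures have probability $O(n^{-6})=o(\eps^2)$. It is therefore
$o(\eps^2)$ at $\pi$. The vector with entries $\tilde x_i=\pm\|x\|\sqrt{\pi_i}$,
signed as $x_i$, thus satisfies $\|\tilde x-x\|=o(\eps)\|x\|$. This proves
Theorem~\ref{thm:upper}.

\section{Properties of the Hard Instance}\label{sec:hard}
We return to the notation of Section~\ref{sec:sep} and prove
Lemmas~\ref{lem:traps}, \ref{lem:cross} and~\ref{lem:solution}. By averaging, we
may assume that explorers are deterministic.

\subsection{Reaching the Last Generation}
To prove Lemma~\ref{lem:traps}, fix the port numbers, so that only the traps and
lifetimes are random. Put $\lambda_e=\infty$ for safe links. The
\emph{ancestors} of a link are the links it lies behind. We let a referee answer
the queries while examining the lifetimes only as far as needed.

The referee keeps a set of \emph{live} links. Each has a counter $t(e)$ for
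which $\lambda_e\ge t(e)$ has been verified. Between queries, all counters are
positive, every ancestor $e'$ of a live link $e$ is live, and
$g(e')+t(e')\ge g(e)+t(e)$.

Suppose the explorer queries a new link $f$ whose ancestors are all live. The
referee makes $f$ live with $t(f)=0$. Among $f$ and its ancestors, those with
$g(e)+t(e)=g(f)$ form a chain $e_0=f,e_1,\dots,e_d$ with $t(e_i)=i$. The other
ancestors are already known not to delete $f$. For $i=d,d-1,\dots,0$, the
referee \emph{tests} whether $\lambda_{e_i}\ge i+1$, and increments $t(e_i)$ if
so. If all tests pass, then $f$ is present in $G'$.

At the first failure, say at $e_i$, the referee stops testing and reports $f$ as
deleted. It declares $e_i$ \emph{dead}, removes $e_i$ and all links behind it
from the live set, and reveals all random choices behind $e_i$. Behind $e_i$,
everything of generation at least $g(f)$ is deleted, and the ancestors of $e_i$
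are known to delete nothing of smaller generation. Later queries there need no
further tests, and neither do queries to old links or to edges that are not
links. The invariants are preserved since we test from the core outwards.

We stop the game when generation $H$ is discovered, or when some vertex has
fewer than $H^2$ traps that are not dead. Until then, all counters are at most
$H$ and all dead links have lifetime below $H$. The number of traps at a vertex
with lifetime at least $H$ is binomial with mean $H^3-1$. By a Chernoff bound
and a union bound over $H^{O(H)}$ vertices, the second kind of stop has
probability at most $e^{-H}$.

\begin{claim}\label{cl:hazard}
Conditioned on everything the referee has examined so far, each test fails with
probability at least $p/2$.
\end{claim}
\begin{proof}
Let $e$ be the tested link and let $I$ be the set of safe links going up from
its lower endpoint. The choices at different vertices remain independent under
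the conditioning. The set $I$ avoids the dead links, and each such set has
probability proportional to $\prod_{e'\in I}(1-p)^{-t(e')}$, where $t(e')=0$ for
unqueried links. Every factor lies in $[1,H]$.

If $e\in I$, we can exchange $e$ for any of at least $H^2$ traps that are not
dead, losing at most a factor $H$ in probability. Each set avoiding $e$ arises
from at most $|I|\le H$ exchanges. Hence
$H^2\cdot H^{-1}\Pr[e\in I]\le H\Pr[e\notin I]$, and $e$ is a trap with
probability at least $1/2$. Lifetimes are memoryless, so a trap fails the test
with probability $p$.
\end{proof}

Let $m=\lceil4/\sqrt p\rceil$ and $\beta=2^{1/m}$, and consider the potential
\[
\Psi=\sum_{e\text{ live}}\beta^{t(e)}.
\]
In one query, adding $f$ and incrementing counters gains at most
$1+\sum_{i=0}^d(\beta^{i+1}-\beta^i)=\beta^{d+1}$. If $d+1<2m$, this is at most
$4$. Otherwise, Claim~\ref{cl:hazard} shows that one of the first $m$ tests
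fails with probability at least $1-e^{-pm/2}\ge pm/4$. In that case the $m$
links $e_{d-m},\dots,e_{d-2m+1}$ are removed, and each of them contributed at
least $\beta^{d+1}/4$. The expected loss is thus at least
$pm^2\beta^{d+1}/16\ge\beta^{d+1}$, which cancels the gain.

It follows that the final value of $\Psi$ has expectation at most $4q$. If
generation $H$ is discovered, some live link of generation $1$ has counter $H$,
so $\Psi\ge2^{H/m}$. Since $H/m\ge H\sqrt p/5\ge\sqrt{H\ln H}/8$, Markov's
inequality proves Lemma~\ref{lem:traps}.

\subsection{Crossing a Diamond}
We next prove Lemma~\ref{lem:cross}. Let the \emph{skeleton} be the part of $G'$
that is behind no trap. It is the graph constructed like $G_\infty$, but with
$H$ up-edges per vertex in place of $H^4$. At a skeleton vertex, consider the
set of ports holding traps, together with the parts of $G'$ behind them. The
distribution of this data depends only on the height. It is independent across
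vertices, and independent of the down-ports and of the order of the safe edges.
An explorer can thus sample it by itself, and it suffices to consider explorers
of the skeleton with random ports.

The \emph{territory} of a diamond $Z$ consists of $Z$, the links going up from
its vertices other than its two poles, and everything behind these links. It
meets the rest of the skeleton only in the poles of $Z$. Any two territories are
nested or edge-disjoint. We say that $Z$ is \emph{crossed} if the queried edges
contain a path in $Z$ between its poles. A crossed diamond of height $h\ge\ell$
is \emph{lucky} unless its territory contains two crossed diamonds of height at
least $h-\ell$ with edge-disjoint territories.

\begin{claim}\label{cl:lucky}
Conditioned on the game up to the first discovery of a pole of $Z$, the
probability that $Z$ is lucky at the end is at most $(2q+4)^2H^{-\ell}$.
\end{claim}

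Each discovered vertex is a pole of at most one diamond. By the claim, no
diamond is lucky except with probability $(q+1)(2q+4)^2H^{-\ell}$. If none is,
then induction on $j$ shows that the territory of any crossed diamond of height
at least $j\ell$ contains at least $2^j$ queried edges. Reaching a target
requires crossing a diamond of height $H/2$, and hence
$2^{\lfloor H/(2\ell)\rfloor}$ queries. This proves Lemma~\ref{lem:cross}.

\begin{proof}[Proof of Claim~\ref{cl:lucky}]
Let $Z$ have height $h$ and territory $\cT$, and let $h_0=h-\ell$. No port
number of an edge in $\cT$ has been examined yet. Fix all other port numbers.
The rest of the game can then be simulated by an explorer of $\cT$ that starts
with both poles of $Z$ discovered and makes at most $q$ queries.

Among the territories of diamonds of height $h_0$ in $\cT$, call the maximal
ones \emph{cells}. All cells are isomorphic. Every vertex of height below $h_0$
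in $\cT$, and every diamond of height at most $h_0$, lies in a cell. This holds
within $Z$, and it follows for the decoys by induction on the generation: a
decoy attached below height $h_0$ is inside a cell, and any other decoy is a
head joined to diamonds of height at least $h_0$.

We now unfold all cycles outside the cells. Let $\cU$ consist of two rooted
trees, whose roots have height $h$ and only their $D$ down-edges. Every other
vertex has $H$ up-edges if its height is below $H$, and $D$ down-edges if its
height is above $h_0$. A vertex of height $h_0$ instead has one edge to another
vertex of height $h_0$, and we replace each such edge by a copy of a cell. Give
$\cU$ independent random ports as before.

Working outwards from the roots, fix a map $\pi$ from $\cU$ to $\cT$ that sends
the roots to the poles of $Z$, maps cells isomorphically to cells, and is a
bijection on the edges at each vertex. We choose it to preserve heights and the
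binary trees on down-edges. We do not continue $\pi$ past a non-root vertex that
is mapped to a pole of $Z$.

Run the explorer on $\cT$ and on $\cU$ together, giving corresponding port
numbers to corresponding vertices as they are discovered. The two runs agree
until the first \emph{clash}, where a new vertex of $\cU$ has the same image as
an earlier one. After that, let the run on $\cU$ continue on its own, for at
most $q$ queries in total. Before a clash, the explored part of $\cT$ has two
components, so $Z$ cannot be crossed without one. There are two cases.

Suppose first that the clashing vertices lie in the same component of $\cU$.
Then the query closes a cycle in $\cT$ whose lift to $\cU$ is not closed, so the
cycle is not contained in a cell. Every cycle lies in a diamond, and the
smallest such diamond $Y$ must here have height above $h_0$. The cycle crosses
two of the $D$ diamonds from which $Y$ is built. Hence $Z$ is not lucky.

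Suppose instead that they lie in different components. Then the query completes
a path between the poles of $Z$. Such a path goes down $\ell$ times, through a
cell, and up $\ell$ times. Call a vertex of $\cU$ \emph{seen} if it is
discovered, or if it is a pole of a cell whose other pole is discovered. At most
$2q+4$ vertices are ever seen. For $0\le j\le\ell$, say that a pair $(v,v')$ has
\emph{type $j$} if $v$ is reached from one root by $\ell$ down-steps, a cell and
$j$ up-steps, and $v'$ is reached from the other root by $\ell-j$ down-steps.
The pair \emph{matches} if the images of these two walks join to a path between
the poles of $Z$. In the present case, both vertices of some matching pair are
seen.

For each choice of $j$ and of the first root, there are $D^\ell H^jD^{\ell-j}$
pairs, of which $D^\ell$ match. This is a fraction of at most $H^{-\ell}$. Now
consider the automorphisms of $\cU$ that fix the roots and preserve heights,
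cells and the binary trees on down-edges. They preserve the distribution of the
ports. They also act transitively on these pairs, because at each step of either
walk they can move any permitted next edge to any other. All these pairs are
thus equally likely to be seen. Summing over $j$ and the first root, the
expected number of seen matching pairs is at most $(2q+4)^2H^{-\ell}$.
\end{proof}

\subsection{Understanding the Solution}\label{sec:solution}
We now prove Lemma~\ref{lem:solution}. The solution vanishes on the padding,
which we ignore. Let $A$ be the adjacency matrix of $G$, with weight $1$ on flat
edges and $D^{-1/2}$ on the others. Let $A_0$ be its restriction to the core.

Let $c_1,\dots,c_{2H+2}$ be the normalized indicator vectors of the layers of
the core, in order of distance from the entrance. Their span is invariant under
$A_0$, which acts on it as the adjacency matrix of a path with unit weights. The
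path has an even number of vertices, and its eigenvalues $2\cos(j\pi/(2H+3))$
are all $\Omega(1/H)$ in absolute value. The vector
\[
u_0=c_2-c_4+c_6-\dots+c_{2H+2}
\]
satisfies $A_0u_0=c_1$. Of its $H+1$ terms, $H/4+1$ are layers of targets, so
its restriction to the targets has norm at least $\|u_0\|/2$.

Let $V$ be the isometry sending a vertex of $G$ to the vector with entries
$\nu^{-1/2}$ on the nodes of its gadget. It suffices to show that $x$ is
proportional to $Vu_0$, up to a relative error $O(1/H)$.

The matrix of a gadget has the signed incidence matrix of a tree as its
off-diagonal block. Its kernel therefore consists of the vectors that are
constant on the nodes and zero elsewhere. Its other eigenvalues are at least
$1/\nu$ in absolute value. Indeed, a unit vector on the nodes with sum zero has
two entries differing by at least $\nu^{-1/2}$, so its squared differences along
the path between them sum to at least $\nu^{-2}$. Writing $M_0^+$ for the
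pseudoinverse and $\Sigma_G$ for the signs of the bipartition of $G$, we get
\[
M_0V=0,\quad M_0M_0^+=I-VV^T,\quad\|M_0^+\|\le\nu,\quad V^TJV=A/\nu,\quad
\Sigma V=V\Sigma_G.
\]

Let $u$ solve $(A_0+H^{-2}\Sigma_G)u=c_1$ in the span of the $c_i$. Then
$\|u-u_0\|=O(\|u_0\|/H)$. Each core vertex has at most $H^4$ links, and all
links have distinct heads. Hence
$\|(A-A_0)u\|\le\sqrt{H^4/D}\,\|u\|=H^{-3}\|u\|$. For
$\hat x=Vu-\tau M_0^+JVu$, the identities above give
\[
M\hat x=\frac\tau\nu V(A+H^{-2}\Sigma_G)u-\tau(\tau J+\eta\Sigma)M_0^+JVu,
\]
and thus
\[
\left\|M\hat x-\frac\tau\nu Vc_1\right\|
\le\left(\frac{\tau}{\nu H^3}+2\tau^2\nu\right)\|u\|=\frac{3\eta}H\|u\|.
\]
Since $\|M^{-1}\|\le1/\eta$ and $\|\hat x-Vu\|\le\tau\nu\|u\|$, the vector
$(\tau/\nu)M^{-1}Vc_1$ is within $O(\|u_0\|/H)$ of $Vu_0$.

Finally, write $e_1=\nu^{-1/2}Vc_1+w$, where $V^Tw=0$ and $\|w\|\le1$. Then
\[
\|M^{-1}w\|=\|M_0^+w-M^{-1}(\tau J+\eta\Sigma)M_0^+w\|
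\le\nu+\frac{2\tau\nu}\eta\le\frac3{\tau H}.
\]
We conclude that $\|\tau\nu^{-1/2}x-Vu_0\|=O(\|u_0\|/H)$, as required.

\section{Auxiliary Results}\label{sec:aux}
It remains to prove the three lemmas of Section~\ref{sec:alg}, whose notation we
resume. In a $K$-envelope, each index belongs to $S_R\cup T_R$ for at most $K$
rectangles, as we see by considering the last of them. Consequently, if matrices
$C^{RR'}$ are supported on $S_R\times T_{R'}$ and $\|C^{RR'}\|\le g_{RR'}$, then
\begin{equation}\label{eq:block}
\Big\|\sum_{R,R'}C^{RR'}\Big\|\le K\|g\|.
\end{equation}
Indeed, for unit vectors $u,v$ we have
$|u^TC^{RR'}v|\le g_{RR'}\|u_{S_R}\|\|v_{T_{R'}}\|$, and both
$\sum_R\|u_{S_R}\|^2$ and $\sum_{R'}\|v_{T_{R'}}\|^2$ are at most $K$. Taking
$g=I$ shows that $\|\Phi\|\le K$.

For the first lemma, we need a bound on weak coloring numbers. Given an order on
the vertices of a graph, $w$ is \emph{weakly $t$-reachable} from $v$ if $w$ is
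the smallest vertex on some path of length at most $t$ from $v$ to $w$.

\begin{theorem}[van den Heuvel et al.~{\cite[Theorem 1.4]{wcol}}]\label{thm:wcol}
Let $j\ge4$ and $t\geq 1$. Every graph with no $K_j$-minor has a vertex order in
which at most $\binom{t+j-2}{j-2}(j-3)(2t+1)$ vertices are weakly $t$-reachable
from any one vertex.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Use the order from Theorem~\ref{thm:wcol} for radius $2t$. Let $Z_w$ be the set
of vertices from which $w$ is weakly $t$-reachable. If $w'\le w$ and $Z_{w'}$
meets $Z_w$, then $w'$ is weakly $2t$-reachable from $w$. For each $w$, there
are thus $L^{O(1)}$ such $w'$.

Let $X$ be obtained from $M$ by zeroing all rows and columns before $w$, and let
$Y$ be obtained by also zeroing row and column $w$. Put $B_w=P(X)-P(Y)$. Then
$\|B_w\|\le2t$, and by telescoping
\[
P(M)=P(0)I+\sum_wB_w.
\]
An entry of $X^j-Y^j$ is a sum over walks of length $j$ whose smallest vertex is
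$w$, so $B_w$ is supported on $Z_w\times Z_w$. Furthermore, $X-Y$ has rank at
most two and $X^j-Y^j=\sum_{i<j}X^i(X-Y)Y^{j-1-i}$. The ranges of $B_w$, over
all $P$, therefore span a space of dimension at most $2t$.

Let $\alpha_i$ be the norm of the projection of $e_i$ onto this space. Then
$\alpha$ is supported on $Z_w$ and $\sum_i\alpha_i^2\le2t$. As $B_w$ is
symmetric, $|(B_w)_{ij}|\le2t\alpha_i\alpha_j$. Sort $Z_w$ by decreasing
$\alpha_i$ and cut it into consecutive groups of sizes $1,2,4,\dots$, the last
possibly incomplete. Every $i$ in a group $S$ has $\alpha_i^2\le2t/|S|$. Hence
$|B_w|\le4t^2/\sqrt{|S||T|}$ on $S\times T$, for any two groups $S$ and $T$.

For each $w$ in order, we list these $O(\ln^2n)$ rectangles, together with
$\{w\}\times\{w\}$ to cover $P(0)I$. We group the entries of $y$ in the same way
and put the $O(\ln n)$ rectangles $S\times\{1\}$ at the front of the list. All
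requirements then hold with $K=L^{O(1)}$.
\end{proof}

To multiply two matrices, we estimate the entries for which sampling is
efficient and drop the others. The envelope guarantees that little is dropped.

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Consider a pattern $E$ of $A$ with shape $(a,b)$ and a pattern $E'$ of $A'$ with
shape $(a',b')$. The restrictions $A_E$ and $A'_{E'}$ have entries bounded by
$\mu=r^2/\sqrt{ab}$ and $\mu'=r^2/\sqrt{a'b'}$. Let $m=\min\{a,b'\}$ and
$\delta=r^{-48}$. Let $c_{ij}$ be the number of $k$ with $(i,k)\in E$ and
$(k,j)\in E'$.

\emph{The construction.} Using the row sampler of $E$ if $m=a$, and the column
sampler of $E'$ otherwise, we can run a trial that finds each such $k$ with
probability $1/m$. With $r^{O(1)}$ trials we decide to \emph{keep} or
\emph{drop} $(i,j)$, so that kept positions have $c_{ij}\ge\delta m/2$ and
dropped positions have $c_{ij}\le\delta m$.

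Let $N=\lceil 30\delta^{-1}\ln n\rceil$. We claim that the kept positions form a
pattern of shape $(Naa'/m,Nbb'/m)$. Starting from $i$, the two row samplers in
succession return $j$ with probability $c_{ij}/(aa')$. If $(i,j)$ is kept, run a
number of trials chosen uniformly from $\{0,\dots,N-1\}$, and accept if they all
fail. This has probability
\[
\frac{m}{Nc_{ij}}\left(1-(1-c_{ij}/m)^N\right),
\]
so $j$ is returned with probability $m/(Naa')$, up to a relative error
$n^{-15}$. Columns are symmetric.

At a kept position, $(A_EA'_{E'})_{ij}$ is the mean of a variable that equals
$mA_{ik}A'_{kj}$ if a trial finds $k$, and $0$ if it fails. This variable is
bounded by $m\mu\mu'$. By Hoeffding's inequality, $r^{O(1)}$ trials estimate its
mean to within $m\mu\mu'/(Nr^6)$. Given the shape of the kept pattern, the
estimates have weight $Nr^4$, and their errors have $\|\cdot\|_+$ norm at most
$r^{-2}$. We let $C$ be the sum of these estimates over the at most $L^6$ pairs
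$(E,E')$.

\emph{Reducing to the envelope.} Since $\|K\Phi\|\le K^2$, we have
$\|AA'-UU'\|_+\le3K^2\xi$. It remains to bound the sum over all pairs of the
dropped part of $|A_E||A'_{E'}|$. Let $B=\min\{|A|,K\Phi\}$ and
$B'=\min\{|A'|,K\Phi\}$ entrywise. Then $0\le|A|-B\le|A-U|$, and similarly for
$B'$. The matrices $|A_E||A'_{E'}|-B_EB'_{E'}$ are non-negative and sum to
$|A||A'|-BB'$, which has norm at most $3K^2\xi$. We show below that, for each
pair, the dropped part of $B_EB'_{E'}$ has norm at most $4K^4r^{-2}$. The lemma
follows, as $L^6(4K^4+1)r^{-2}\le1/r$.

\emph{Large rectangles.} Let $\Gamma=\delta^{-1/4}$. Call $R$ \emph{small for
$E$} if $|T_R|\le\Gamma a$ and $|S_R|\le\Gamma b$. Any other rectangle satisfies
\[
\frac{\|\one_{E\cap R}\|}{\sqrt{|S_R||T_R|}}
\le\sqrt{\frac{\min\{a,|T_R|\}\min\{b,|S_R|\}}{|S_R||T_R|}}\le\Gamma^{-1/2}.
\]
By~\eqref{eq:block}, the part of $B_E$ lying in no small rectangle has norm at
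most $K^2\Gamma^{-1/2}$. The same holds for $B'_{E'}$, with smallness defined by
$(a',b')$. Removing these parts decreases the product by a non-negative matrix
of norm at most $2K^4\Gamma^{-1/2}$.

\emph{Small rectangles.} From now on, $R$ is small for $E$ and $R'$ is small for
$E'$. At a dropped position $(i,j)$, what remains of the product is at most
\[
\mu\mu'\min\Big\{\delta m,\sum|T_R\cap S_{R'}|\Big\}
\le\mu\mu'\sum\sqrt{\delta m\,|T_R\cap S_{R'}|},
\]
where the sums are over the pairs with $i\in S_R$ and $j\in T_{R'}$. The term
for $(R,R')$ is a constant matrix on $S_R\times T_{R'}$, a set of at most
$\Gamma^2ba'$ positions. Its norm $g_{RR'}$ thus satisfies
\[
g_{RR'}^2\le(\mu\mu')^2\,\Gamma^2ba'\,\delta m\,|T_R\cap S_{R'}|
=r^8\Gamma^2\delta\cdot\frac{|T_R\cap S_{R'}|}{\max\{a,b'\}}.
\]
We have $\sum_{R'}|T_R\cap S_{R'}|\le K\Gamma a$ and
$\sum_R|T_R\cap S_{R'}|\le K\Gamma b'$. Every row and column of $g$ therefore
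has squared norm at most $\sigma^2=Kr^8\Gamma^3\delta$.

By the definition of an envelope, the part of $g$ with $R'\le R$ has at most $K$
non-zeros per row. By Cauchy-Schwarz, its norm is at most $\sqrt K$ times its
largest column norm, and so at most $\sqrt K\sigma$. The part with $R<R'$ has at
most $K$ non-zeros per column and obeys the same bound. Using~\eqref{eq:block},
the dropped part of $B_EB'_{E'}$ has norm at most
\[
2K^4\Gamma^{-1/2}+2K^2r^4\Gamma^{3/2}\delta^{1/2}
\le4K^4r^4\delta^{1/8}=4K^4r^{-2}.\qedhere
\]
\end{proof}

For the last lemma, we repeatedly split a pattern into three parts. Two of them
have a smaller shape, and the third has far fewer positions. Balancing these two
kinds of progress is what determines $r$.

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
Let $W=r^{O(1)}$ be the given weight. Obtain $C'$ by zeroing the entries of
absolute value at most $n^{-2}$. Split each pattern into $O(\ln n)$ patterns, on
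each of which $\mu/2<|C'_{ij}|\le\mu$ for a power of two $\mu$. Such a pattern
$E$, and every subset of it, satisfies $\|\one_E\|\le\rho$, where
$\rho=2K_1/\mu$. We may assume that its shape has
$\sqrt{ab}\le2W/\mu\le W\rho$, since otherwise it is empty and we discard it.

As long as $\sqrt{ab}>8Lr\rho$, we split $E$ as follows. Using $O(L\ln n)$ calls
to the row sampler, label a row \emph{light} or \emph{heavy}, so that light rows
have at most $a/(2L)$ positions and heavy rows have at least $a/(8L)$. Label
columns in the same way, with $b$ in place of $a$. Let $E_1$ be the positions in
light rows, $E_2$ the remaining positions in light columns, and $E_3$ the rest.

The set $E_1$ is a pattern of shape $(a/L,b)$. To sample from a light row, call
the old sampler $N=O(L\ln n)$ times. If $X$ calls succeed, then with probability
$\min\{1,XL/N\}$ return one of their results, chosen uniformly. Without the
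truncation at $1$, each position would be returned with probability exactly
$L/a$. The truncation matters only if $X>N/L$, which has probability at most
$n^{-11}$ by a Chernoff bound. Symmetrically, $E_2$ is a pattern of shape
$(a,b/L)$.

The set $E_3$ keeps the shape $(a,b)$. There are at most $8L|E|/a$ heavy rows
and $8L|E|/b$ heavy columns. Applying $\|\one_E\|\le\rho$ to their indicator
vectors gives
\[
|E_3|\le\rho\cdot\frac{8L|E|}{\sqrt{ab}}\le\frac{|E|}r.
\]

We recurse on all three parts. Along any branch, there are at most
$2\log_LW+1$ steps of the first two kinds. After more than $2\log_rn$ steps of
the third kind, the pattern is empty and we discard it. Since
$\log_rn=\log_Lr$, the depth of the recursion is $d=O(\log_Lr)$. An operation on
a part uses $O(L^2)$ operations on its parent, so an operation on a final
pattern costs $L^{O(d)}=r^{O(1)}$. The number of final patterns is
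$L^{O(1)}3^d=r^{O(1/\ln L)}=r^{o(1)}$.

On a final pattern of shape $(a,b)$, the entries are at most
$\mu\le16LrK_1/\sqrt{ab}$. Patterns with $a<1$ or $b<1$ are empty and are
discarded, and all others have $1\le a,b\le n^{O(1)}$. Round $a$ and $b$ up to
powers of two and merge the patterns of equal shape. This leaves
$O(\ln^2n)\le L^3$ patterns, with weight at most $r^{o(1)}\cdot32LrK_1\le r^2$.
\end{proof}

\end{document}
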